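# A Sharp Ratio Threshold for Small, Rate-Limited Stepsizes in Primal-Dual Generalized Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual (Chambolle–Pock, Condat–Vũ) iteration behind generalized Nash equilibrium (GNE) seeking when its common primal and dual stepsize never stops changing. The stepsize stays in $[a,\kappa a]$ and its relative change per iteration is at most $\gamma/(2-\gamma)$, where $\gamma\in(0,1]$ is a constant relaxation parameter. We find the critical ratio $\kappa^*(\gamma)$ in closed form. For $\gamma=1$, the rate limit only says that the stepsize at most doubles, and
$$\kappa^*(1)=\frac{3\sqrt3+2\pi}{3\sqrt3-\pi}\approx5.587 .$$
Let $\kappa<\kappa^*$, and let $a$ be small in terms of the coupling norm and the cocoercivity constant. Then every such sequence gives convergence on every solvable finite-dimensional problem with convex proximal terms and a cocoercive forward term, even under summable errors. The bounds are dimension-free and require neither strong monotonicity nor stepsizes of bounded variation. If $\kappa>\kappa^*$, convergence can fail in a Cournot game however small $a$ is. For $\gamma=1$ and no errors, we also give an explicit, narrower window around stepsizes of the usual size.

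## I. Introduction

Operator splitting has become a standard tool for computing equilibria of games with shared constraints [1]–[3]. The players take projected pseudogradient steps, and the prices of the shared resources respond to an extrapolated constraint violation. The same iteration is known in optimization as the Chambolle–Pock or Condat–Vũ method [4]–[6]. Its usual analysis uses a metric that depends on the stepsize [7], so changing the stepsize changes the Lyapunov function.

Variable-metric theory handles this by requiring the changes to be summable [8]–[11]. For stepsizes bounded above and away from zero, this forces the stepsize to converge. Goldstein et al. [9] caution that convergence typically fails with unrestricted nonconstant stepsizes. The methods of [12], [13] allow persistent changes, but they modify the iteration by adapting the extrapolation to the stepsizes. The solver PDLP [14] varies the stepsize without this modification, and its authors report that they have no convergence proof for their rule.

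In work on differentially private GNE seeking, Wang [1] takes another route. He uses one time-varying stepsize for both the primal and the dual update. Lemma 8 of [1] asserts that, once this stepsize is small, the resulting operators are all nonexpansive in the Euclidean norm. Their order of application would then be irrelevant to stability. The assertion does not hold (Remark 3), but it suggests a question: *how much can a small common stepsize keep varying before convergence is lost?*

We answer this question for stepsizes that obey a limit on their relative change per iteration. Decisions and prices rotate around an equilibrium, and an iteration is expansive during one part of a revolution and contractive during the rest. The critical ratio is reached when long steps in the first part balance short steps in the second. The main work is to show that nonlinear, nonsmooth, high-dimensional problems are no worse than one planar rotation.

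Our contributions are the following.

1. We prove convergence for all sufficiently small, rate-limited stepsize sequences with ratio $\kappa<\kappa^*(\gamma)$, assuming convex proximal terms, a cocoercive forward term and a solution (Theorem 1). To our knowledge, earlier guarantees for the unmodified iteration on this class require stepsizes in $[a,\kappa a]$ to have bounded variation.
2. We show that $\kappa^*(\gamma)$ cannot be increased, even for Cournot games with one shared constraint (Theorem 2).
3. We show that monotonicity alone cannot give the result. For $\gamma=1$, if subdifferentials are replaced by general maximally monotone operators, every ratio $\kappa>1$ allows divergence (Proposition 1).
4. For $\gamma=1$ and no errors, we give an explicit window of arbitrary variation around every stepsize that satisfies the standard constant-stepsize condition (Theorem 3).

Sec. II contains the formulation and tools, and Sec. III the algorithm and the threshold. Sec. IV proves convergence and Sec. V proves sharpness. Sec. VI treats larger stepsizes, and Sec. VII concludes.

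**Notations:** $|\cdot|$ is the Euclidean norm, $|w|_P^2=\langle Pw,w\rangle$, and $\|A\|$ is the induced matrix norm. For sequences and functions, $\|\cdot\|_p$ is the $\ell^p$ or $L^p$ norm. The transpose $c^T$ involves no conjugation. We write $\hat v(\xi)=\int v(t)e^{-i\xi t}dt$ and $y_+=\max\{y,0\}$.

## II. Problem Formulation and Preliminaries

### A. Monotone Operators

We use the terminology of [15]. Let $w=(x,\lambda)$ range over a product of two Euclidean spaces, and let $A$ be a matrix. Put $h(w)=f(x)+g(\lambda)$ and
$$S=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad Z=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad K=ZS=\begin{bmatrix}0&A^T\\A&0\end{bmatrix}.$$
We seek a zero of $T=T_1+T_2$, where $T_2=\partial h+S$.

**Assumption 1.** The functions $f,g$ are proper, convex and lower semicontinuous, and $T$ has a zero. The map $T_1$ is $\delta$-cocoercive for some $\delta>0$, that is, $\langle T_1w-T_1w',w-w'\rangle\ge\delta|T_1w-T_1w'|^2$ for all $w,w'$.

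The following consequence of convexity is used repeatedly. Write $h_I=h$ and $h_Z(w)=f(x)-g(\lambda)$.

**Lemma 1.** Let $n\in\partial h(z)$, $n'\in\partial h(z')$ and $N\in\{I,Z\}$. Then
$$|\langle Nn,z-z'\rangle-h_N(z)+h_N(z')|\le\langle n-n',z-z'\rangle .$$

*Proof.* Let $x,x',n_x,n'_x$ be the primal components. By the subgradient inequalities, $\beta_f=\langle n_x,x-x'\rangle-f(x)+f(x')$ lies between $0$ and $\langle n_x-n'_x,x-x'\rangle$. The same holds for the analogous quantity $\beta_g$. The left side equals $|\beta_f\pm\beta_g|$. ∎

### B. On GNE Seeking

Consider $m$ players. Player $i$ chooses $x^i$ in a compact convex set $\Omega_i$ to minimize $J_i(x^i,\bar x)$, where $\bar x$ is the average decision. Each cost is convex and differentiable in the player's own decision. The players share the constraint $\sum_iC_ix^i\le\sum_ic_i$, which satisfies Slater's condition.

Let $F$ be the pseudogradient. Let $f$ and $g$ be the indicator functions of $\prod_i\Omega_i$ and of the nonnegative orthant, and set
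$$A=\tfrac1m\mathbf 1\otimes[C_1,\dots,C_m],\qquad T_1w=\Big(F(x),\ \lambda-\mathbf 1\otimes\bar\lambda+\tfrac1m\mathbf 1\otimes\textstyle\sum_ic_i\Big).$$
Here $\lambda$ stacks the players' multipliers and $\bar\lambda$ is their average. Every zero of $T$ gives a variational GNE, and $T$ has a zero whenever such a GNE exists [3], [1, Lemma 1]. If $F$ is $\delta_F$-cocoercive, we can take $\delta=\min\{1,\delta_F\}$. This covers the strongly monotone Lipschitz games of [1].

### C. On Bilinear Multipliers

A *symbol* is a smooth function $\mathsf m$ on $\mathbb R^2\setminus\{0\}$ that is positively homogeneous of degree zero. For vector-valued $V,E\in L^2(\mathbb R)$ with compactly supported Fourier transforms, define
$$\mathcal B_{\mathsf m}(V,E)(t)=\frac1{4\pi^2}\iint\mathsf m(\xi,\zeta)\,\hat V(\xi)^T\hat E(\zeta)\,e^{it(\xi+\zeta)}\,d\xi\,d\zeta .$$

**Lemma 2** (Coifman–Meyer [16], [17, Ch. 2]). For each symbol $\mathsf m$ there is a constant $C_{\mathsf m}$ such that $\|\mathcal B_{\mathsf m}(V,E)\|_1\le C_{\mathsf m}\|V\|_2\|E\|_2$.

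The cited result is scalar. Summing over coordinates and applying the Cauchy–Schwarz inequality gives the same constant in every dimension.

## III. GNE Seeking with Persistently Varying Stepsizes

---

**Algorithm 1: Primal-dual iteration with a varying common stepsize**

Parameters: relaxation $\gamma\in(0,1]$ and stepsizes $\alpha_k>0$. The vectors $e_k$ are errors.

**for** $k=0,1,\dots$ **do**

a) With $(b_k^x,b_k^\lambda)=T_1w_k$, compute $z_k=(\tilde x_k,\tilde\lambda_k)$ from
$$\tilde x_k=\operatorname{prox}_{\alpha_kf}\big(x_k-\alpha_k(b_k^x+A^T\lambda_k)\big),$$
$$\tilde\lambda_k=\operatorname{prox}_{\alpha_kg}\big(\lambda_k-\alpha_k(b_k^\lambda-A(2\tilde x_k-x_k))\big).$$

b) Set $w_{k+1}=w_k+\gamma(z_k-w_k)+e_k$.

**end**

---

Step a) can be written as $z_k=R_{\alpha_k}w_k$, where
$$R_\alpha=(\Phi_\alpha+T_2)^{-1}(\Phi_\alpha-T_1),\qquad\Phi_\alpha=\alpha^{-1}I-K. \tag{1}$$
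For the games of Sec. II-B and $e_k=0$, this is Algorithm 3 of [1] with constant relaxation. Primal and dual stepsizes in any fixed proportion reduce to this form after rescaling the variables.

**Assumption 2.** For some $a>0$ and $\kappa\ge1$, and all $k$,
$$a\le\alpha_k\le\kappa a,\qquad|\alpha_{k+1}-\alpha_k|\le\frac{\gamma}{2-\gamma}\,\alpha_k .$$

Throughout, $s=1-\gamma/2$. The second condition, which we call the rate limit, is equivalent to
$$(1-\gamma)\alpha_k\le s\,\alpha_{k+1}\le\alpha_k. \tag{2}$$
For $\gamma=1$ it reads $\alpha_{k+1}\le2\alpha_k$. The threshold is
$$\kappa^*(\gamma)=1+\frac{\pi}{\tan\varphi-\varphi},\qquad\varphi=\arccos s. \tag{3}$$
Its values at $\gamma=1,\ 0.5,\ 0.1$ are approximately $5.587,\ 20.74,\ 283.4$.

The mean of $(\cos2\theta-s)_+$ over a period is $(\sin\varphi-s\varphi)/\pi=s/(\kappa^*-1)$. Therefore
$$\frac1{2\pi}\int_0^{2\pi}\max_{\alpha\in[1,\kappa]}\alpha(\cos2\theta-s)\,d\theta=-c_0,\qquad c_0=s\,\frac{\kappa^*-\kappa}{\kappa^*-1}. \tag{4}$$

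## IV. Convergence Analysis of Algorithm 1

In this section Assumptions 1 and 2 hold, $\kappa<\kappa^*$, $\sum_k|e_k|<\infty$, and
$$a\max\{\|A\|,1/\delta\}\le\eta. \tag{5}$$
The number $\eta\le1/(4\kappa)$ is fixed at the end. The letter $C$ denotes constants that depend only on $\kappa$ and $\gamma$.

We first bound the growth of the Euclidean distance to a solution by an indefinite quadratic form in the velocity. We then show that this form averages as it would for a rotation.

### A. Normalization and a regularity estimate

We make three reductions.

(i) Fix a zero $w^*$ and let $n^*=-T_1w^*-Sw^*\in\partial h(w^*)$. Replace $h$ by $h(w^*+\cdot)-h(w^*)-\langle n^*,\cdot\rangle$ and $T_1$ by $T_1(w^*+\cdot)-T_1w^*$. We may then assume that $w^*=0$, $T_10=0$, $f,g\ge0$ and $f(0)=g(0)=0$. Multiplying $h,A,T_1$ by $a$ and dividing the stepsizes by $a$, we may also assume $a=1$.

(ii) Fix $k_0\ge0$, and set $\alpha_k=\alpha_{k_0}$ and $e_k=0$ for $k>k_0$. This preserves Assumption 2 and the iterates up to $k_0$. Our bounds will not depend on $k_0$.

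(iii) For $k<0$, set $w_k=z_k=0$ and $\alpha_k=\alpha_0$. Set $e_{-1}=w_0$ and $e_k=0$ for $k<-1$. The recursion now holds for all $k\in\mathbb Z$.

Let $u_k=(z_k-w_k)/\alpha_k$ and $b_k=T_1w_k$. By (1),
$$v_k:=u_k-\alpha_kKu_k+b_k=-n_k-Sz_k\quad\text{for some }n_k\in\partial h(z_k). \tag{6}$$
Since $S$ is skew,
$$D_{k,j}:=\langle n_k-n_j,z_k-z_j\rangle=-\langle v_k-v_j,z_k-z_j\rangle\ge0 .$$

For $k>k_0$, write $\alpha=\alpha_{k_0}$ and $P=I-\alpha K\succeq\frac34I$. We have $\langle v_k,z_k\rangle\le0$ and $\langle b_k,w_k\rangle\ge|b_k|^2/\eta\ge4\alpha|b_k|^2$. Hence
$$
\begin{aligned}
|w_{k+1}|_P^2-|w_k|_P^2&=2\gamma\alpha\big(\langle v_k-b_k,z_k\rangle-s\alpha|u_k|_P^2\big)\\
&\le2\gamma\alpha^2\big(-4|b_k|^2+|b_k||u_k|-\tfrac38|u_k|^2\big)\le-\tfrac\gamma2\big(|u_k|^2+|b_k|^2\big).
\end{aligned}
$$
It follows that the quantities
$$W=\sup_k|w_k|,\quad U=\|u\|_2,\quad\mathcal E=\sum_{k\ge-1}|e_k|,\quad\sigma=\eta U+\|b\|_2+\mathcal E$$
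are finite. The sequences $z_k$, $n_k$ and $h(z_k)\le\langle n_k,z_k\rangle$ are bounded. By (6), $\|v-u\|_2\le\kappa\sigma$.

**Lemma 3.** We have $\sum_k|v_{k+1}-v_k|^2\le C\sigma^2$. For every $l\ge1$, we have $\sum_kD_{k,k-l}\le Cl^2\sigma(U+\sigma)$.

*Proof.* Let $d_k=v_{k+1}-v_k$ and $\tau_k=\alpha_{k+1}-(1-\gamma)\alpha_k$. By (2), $\tau_k\ge\gamma/2$. The recursion gives
$$z_{k+1}-z_k=\alpha_{k+1}u_{k+1}-(1-\gamma)\alpha_ku_k+e_k=\tau_kv_{k+1}+(1-\gamma)\alpha_kd_k+e'_k,$$
where $\|e'\|_2\le C\sigma$. Since $D_{k+1,k}\ge0$, we get $\langle d_k,v_{k+1}\rangle\le(2/\gamma)|d_k||e'_k|$. The left side sums over $\mathbb Z$ to $\frac12\|d\|_2^2$. Thus $\|d\|_2\le C\sigma$.

The sequences $v_k-v_{k-l}$ and $z_k-z_{k-l}$ therefore have $\ell^2$ norms at most $Cl\sigma$ and $Cl(U+\sigma)$. The Cauchy–Schwarz inequality gives the second claim. ∎

### B. An energy inequality in the Euclidean norm

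For a real or complex vector $c$, define
$$Q(c)=-\operatorname{Re}(c^TZc)-s|c|^2 .$$

**Lemma 4.** For every integer $\bar k$,
$$|w_{\bar k}|^2+\frac{2\gamma}{\eta}\sum_{k<\bar k}|b_k|^2\le2\gamma\sum_{k<\bar k}\alpha_k^2Q(v_k)+C\sigma(U+\sigma)+C\mathcal EW .$$

*Proof.* Step b) gives
$$|w_{k+1}-e_k|^2-|w_k|^2=2\gamma\alpha_k\big(\langle u_k,z_k\rangle-s\alpha_k|u_k|^2\big).$$
By (6), $u_k=v_k+\alpha_kKu_k-b_k$ and $Kz_k=-Zv_k-Zn_k$. The right side therefore equals
$$2\gamma\alpha_k^2\big(-\langle Zu_k,v_k\rangle-s|u_k|^2-\langle b_k,u_k\rangle\big)-2\gamma\alpha_k\langle b_k,w_k\rangle-2\gamma\alpha_k\Theta_k,$$
where $\Theta_k=\langle n_k,z_k\rangle+\langle Zn_k,z_k-w_k\rangle$.

Replacing the expression in parentheses by $Q(v_k)$ costs at most $C\sigma(U+\sigma)$ in total. Also, $\alpha_k\langle b_k,w_k\rangle\ge|b_k|^2/\eta$ and $|w_{k+1}|^2\le|w_{k+1}-e_k|^2+2W|e_k|$. It remains to bound $\sum_{k<\bar k}\alpha_k\Theta_k$ from below.

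Let $p_l=\gamma(1-\gamma)^{l-1}$ for $l\ge1$. Then $\sum_lp_l=1$ and $w_k=\sum_lp_l(z_{k-l}+e_{k-l}/\gamma)$. Write $f_k=f(\tilde x_k)$. Lemma 1, together with $\langle n_k,z_k\rangle\ge h(z_k)$ and $g\ge0$, gives
$$\Theta_k\ge2f_k-\sum_lp_l\big(f_{k-l}+D_{k,k-l}+|n_k||e_{k-l}|/\gamma\big).$$
By (2),
$$\sum_lp_l\alpha_{j+l}\le\alpha_j\sum_lp_ls^{-l}=2\alpha_j .$$
So the function values contribute a nonnegative amount to $\sum_{k<\bar k}\alpha_k\Theta_k$. By Lemma 3, the terms $D_{k,k-l}$ cost at most $C\sigma(U+\sigma)$. Since $|n_k|\le C(U+\sigma+W)$ by (6), the errors cost at most $C\mathcal E(U+\sigma+W)$. The claim follows because $\mathcal E\le\sigma$. ∎

The use of a limit on stepsize growth to telescope function values follows [12].

### C. Comparing the trajectory with rotations

We pass to continuous time. Let $t_0=0$ and $t_{k+1}=t_k+\gamma\alpha_k$. Let $z,v,n,\alpha$ be the step functions with values $z_k,v_k,n_k,\alpha_k$ on $[t_k,t_{k+1})$, and define $D(t,t')$ accordingly. Let $w(t)$ be the piecewise affine function with $w(t_k)=w_k$. Step b) gives
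$$z=w+r,\qquad\dot w=v+\epsilon,\qquad\|r\|_2\le C(U+\sigma),\qquad\|\epsilon\|_2\le C\sigma. \tag{7}$$

Fix a real Schwartz function $\chi$ with $\int\chi=1$ and $\operatorname{supp}\hat\chi\subset[-1,1]$. For $\rho\ge1$, put
$$\chi_\rho(t)=\rho^{-1}\chi(t/\rho),\qquad V=\chi_\rho*v,\qquad\Sigma=(U+\sigma)(\sigma+U/\rho).$$
Until $\rho$ is chosen, all constants are independent of it.

For $|\tau|\le\gamma$, we have $\|v(\cdot+\tau)-v\|_2^2=|\tau|\sum_k|v_{k+1}-v_k|^2$. Lemma 3 then gives $\|v(\cdot+\tau)-v\|_2\le C(1+|\tau|)\sigma$ for all $\tau$. Hence
$$\|v-V\|_2\le C\rho\sigma. \tag{8}$$

The next lemma controls the effect of the proximal terms on all time scales at once.

**Lemma 5.** $\displaystyle\iint\frac{D(t,t')}{\rho^2+(t-t')^2}\,dt\,dt'\le C\Sigma$.

*Proof.* By (7) and Plancherel's theorem,
$$\int D(t+\tau,t)\,dt=-\frac1\pi\int(1-\cos\tau\xi)\operatorname{Re}\Big[\overline{\hat v}^{\,T}\Big(\frac{\hat v+\hat\epsilon}{i\xi}+\hat r\Big)\Big]d\xi .$$
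The term $|\hat v|^2/(i\xi)$ is imaginary and drops out. Moreover,
$$\int\frac{1-\cos\tau\xi}{\rho^2+\tau^2}\,d\tau=\frac\pi\rho\big(1-e^{-\rho|\xi|}\big)\le\pi\min\{|\xi|,1/\rho\}.$$
The double integral is therefore at most $\int|\hat v|(|\hat\epsilon|+|\hat r|/\rho)\,d\xi\le C\Sigma$. ∎

**Lemma 6.** Let $(N,\varsigma)$ be $(I,1)$ or $(Z,-1)$. If a symbol $\mathsf m$ vanishes on the line $\xi+\varsigma\zeta=0$, then $\|\mathcal B_{\mathsf m}(NV,V)\|_1\le C'\Sigma$, where $C'$ depends only on $\mathsf m,\kappa,\gamma$.

*Proof.* Constants in this proof may depend on $\mathsf m$. Consider
$$G(t,t')=\langle Nv(t),z(t')\rangle+\varsigma\langle Nz(t),v(t')\rangle .$$
Substitute $v=-n-Sz$. The terms containing $S$ cancel, because $S$ is skew and $ZS$ is symmetric. Applying Lemma 1 to the two remaining terms gives
$$G(t,t')=G_0(t,t')+G_1(t)+G_2(t'),\qquad|G_0|\le2D,$$
with $G_0,G_1,G_2$ bounded.

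Convolve with $\chi_\rho'(t)\chi_\rho'(t')$, which annihilates $G_1$ and $G_2$. By (7), $\chi_\rho'*z=V+E$, where
$$E=\chi_\rho*\epsilon+\chi_\rho'*r,\qquad\|E\|_2\le C(\sigma+U/\rho).$$
Thus $(\chi_\rho'\otimes\chi_\rho')*G_0$ has the integrable Fourier transform
$$i(\xi+\varsigma\zeta)\hat V(\xi)^TN\hat V(\zeta)+i\xi\,\hat V(\xi)^TN\hat E(\zeta)+i\varsigma\zeta\,\hat E(\xi)^TN\hat V(\zeta). \tag{9}$$

By hypothesis, $\mathsf q=\mathsf m/(i(\xi+\varsigma\zeta))$ extends to a smooth function on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $-1$. Take a smooth dyadic partition of unity $\beta_j=\beta(2^{-j}\,\cdot)$, $j\in\mathbb Z$, with $\beta\ge0$ supported in $\frac12\le|(\xi,\zeta)|\le2$. Multiply (9) by $\mathsf q\beta_j$, invert the transform at $(t,t)$, and sum over $j$. Dominated convergence gives
$$\big[\mathcal B_{\mathsf m}(NV,V)+\mathcal B_{i\xi\mathsf q}(NV,E)+\mathcal B_{i\varsigma\zeta\mathsf q}(NE,V)\big](t)=\sum_j(\mathcal K_j*G_0)(t,t), \tag{10}$$
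where $\hat{\mathcal K}_j=-\xi\zeta\,\mathsf q\,\beta_j\,\hat\chi(\rho\xi)\hat\chi(\rho\zeta)$. By Lemma 2, the two terms containing $E$ have $L^1$ norm at most $C\Sigma$.

The kernel $\mathcal K_j$ vanishes unless $2^j\rho\le3$. For such $j$, the functions $2^{-j}\hat{\mathcal K}_j(2^j\,\cdot)$ are supported in a fixed annulus, with uniformly bounded derivatives up to order four. Hence, for $y\in\mathbb R^2$,
$$\sum_j|\mathcal K_j(y)|\le C\sum_{2^j\le3/\rho}\frac{2^{3j}}{(1+2^j|y|)^4}\le\frac{C}{(\rho+|y|)^3}.$$
Also,
$$\int\frac{dt}{(\rho+|(t-t',t-t'')|)^3}\le\frac{C}{\rho^2+(t'-t'')^2}.$$
Since $|G_0|\le2D$, Lemma 5 bounds the $L^1$ norm of the right side of (10) by $C\Sigma$. ∎

Lemma 6 lets us discard the interactions between different frequencies in $Q(V)$. It is a quantitative counterpart of the principle that a contraction semigroup acts isometrically on its limit sets [18].

**Lemma 7.** With $c_0>0$ from (4),
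$$\sum_k\alpha_k^2Q(v_k)\le-\frac{c_0}4U^2+C\sigma(U+\sigma).$$

*Proof.* Let $\varepsilon=c_0/(16\pi\kappa)$. Fix a real smooth function $\psi$ supported in $[1-\varepsilon,1+\varepsilon]$, with $\int_0^\infty\psi(\nu)^2\,d\nu/\nu=1$. For $\nu>0$, define $\hat V_\nu(\xi)=\psi(\xi/\nu)\hat V(\xi)$. Since $V$ is real,
$$2\int_0^\infty\|V_\nu\|_2^2\,\frac{d\nu}\nu=\|V\|_2^2. \tag{11}$$

The symbol
$$\mathsf m_1(\xi,\zeta)=\sum_{\pm}\int_0^\infty\psi(\pm\xi/\nu)\,\psi(\pm\zeta/\nu)\,\frac{d\nu}\nu$$
equals one on $\xi=\zeta$. The symbol $\mathsf m_2(\xi,\zeta)=\mathsf m_1(\xi,-\zeta)$ equals one on $\xi=-\zeta$. By Fubini's theorem,
$$\mathcal B_{\mathsf m_1}(ZV,V)=2\int_0^\infty\operatorname{Re}(V_\nu^TZV_\nu)\frac{d\nu}\nu,\qquad\mathcal B_{\mathsf m_2}(V,V)=2\int_0^\infty|V_\nu|^2\frac{d\nu}\nu .$$
Lemma 6, applied to $1-\mathsf m_1$ and $1-\mathsf m_2$, yields
$$\Big\|Q(V)-2\int_0^\infty Q(V_\nu)\frac{d\nu}\nu\Big\|_1\le C\Sigma. \tag{12}$$

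Next let $\Gamma(c)=\max_{\alpha\in[1,\kappa]}\alpha Q(c)=Q(c)+(\kappa-1)Q(c)_+$. Then
$$|\Gamma(c)-\Gamma(c')|\le2\kappa|c-c'|(|c|+|c'|).$$
For each complex vector $c$ there are $p\in[0,1]$ and $\theta_0$ such that $Q(e^{i\theta}c)=|c|^2(p\cos(2\theta+\theta_0)-s)$. Since $(p\cos y-s)_+\le(\cos y-s)_+$, equation (4) shows that the mean of $\Gamma(e^{i\theta}c)$ over $\theta\in[0,2\pi]$ is at most $-c_0|c|^2$.

For these $\theta$, the support of $\psi$ gives
$$\|V_\nu(\cdot+\theta/\nu)-e^{i\theta}V_\nu\|_2\le2\pi\varepsilon\|V_\nu\|_2 .$$
A time shift does not change $\int\Gamma(V_\nu)\,dt$. Averaging over $\theta$, we obtain
$$\int\alpha\,Q(V_\nu)\,dt\le\int\Gamma(V_\nu)\,dt\le(-c_0+8\pi\kappa\varepsilon)\|V_\nu\|_2^2=-\frac{c_0}2\|V_\nu\|_2^2 .$$
By (11) and (12), $\int\alpha\,Q(V)\,dt\le-\frac{c_0}2\|V\|_2^2+C\Sigma$.

Finally, replace $V$ by $v$ using (8), and note that $\int|v|^2dt\ge\gamma U^2-C\sigma U$. This gives
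$$\gamma\sum_k\alpha_k^2Q(v_k)=\int\alpha\,Q(v)\,dt\le-\frac{\gamma c_0}2U^2+\frac C\rho U^2+C\rho\,\sigma(U+\sigma).$$
Choose $\rho$, depending only on $\kappa$ and $\gamma$, so that $C/\rho\le\gamma c_0/4$. ∎

### D. Combining the estimates

**Theorem 1.** Let $\gamma\in(0,1]$ and $1\le\kappa<\kappa^*(\gamma)$. There are $\eta>0$ and $M<\infty$, depending only on $\kappa$ and $\gamma$, with the following property. If Assumptions 1 and 2 and condition (5) hold, and $\sum_k|e_k|<\infty$, then the iterates of Algorithm 1 converge to a zero of $T$. Moreover, for every zero $w^*$,
$$\sup_{k\ge0}|w_k-w^*|^2+\sum_{k\ge0}|z_k-w_k|^2\le M\Big(|w_0-w^*|+\sum_{k\ge0}|e_k|\Big)^2. \tag{13}$$

*Proof.* Let $\bar k\to\infty$ in Lemma 4, and apply Lemma 7 and Young's inequality. We obtain
$$\frac{\gamma c_0}4U^2+\frac{2\gamma}\eta\|b\|_2^2\le C\big(\eta^2U^2+\|b\|_2^2+\mathcal E^2+\mathcal EW\big).$$
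The constant $C$ does not depend on $\eta$. Fix $\eta$ small enough to absorb the first two terms on the right. Then $U^2+\sigma^2\le C(\mathcal E^2+\mathcal EW)$.

Lemma 4 at finite $\bar k$, with $|Q(c)|\le2|c|^2$, now gives $W^2\le C(\mathcal E^2+\mathcal EW)$. Hence $W+U\le C\mathcal E$. Letting $k_0\to\infty$ proves (13) for the original sequence.

In particular, $w_k$ is bounded and $u_k\to0$. Let $w_{k_j}\to\bar w$. Then $z_{k_j}\to\bar w$, and (6) gives $v_{k_j}\to T_1\bar w$. Since $-v_k\in T_2z_k$ and $T_2$ has a closed graph, $\bar w$ is a zero of $T$. Apply (13) from time $k_j$ with $w^*=\bar w$. Its right side tends to zero as $j\to\infty$, so $w_k\to\bar w$. ∎

**Remark 1.** The theorem holds path by path, so the stepsizes may be random or depend on the iterates. The errors only need to be summable almost surely, as in the treatment of tracking errors in [1]. For the games of Sec. II-B, the decisions converge to a variational GNE.

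**Remark 2.** Suppose in addition that $e_k=0$ and that the graph of $T$ is a finite union of polyhedra, as for games with affine $F$ and polyhedral $\Omega_i$. Then convergence is R-linear. Indeed, by [19], the distance from $z$ to the zeros of $T$ is $O(\operatorname{dist}(0,Tz))$ when the latter is small. By (6), $\operatorname{dist}(0,Tz_k)=O(|u_k|)$. So (13) gives $\sum_{j\ge k}|u_j|^2=O(|u_k|^2)$, and these tails decay geometrically.

## V. Sharpness Analysis

### A. The threshold cannot be increased

Consider a Cournot game with a shared capacity and a parameter $\mu\in[0,1]$:
$$\Omega_i=[0,2],\qquad\sum_ix^i\le m,\qquad J_i=-x^i\Big(1+\mu-\frac{\mu m}{m+1}\bar x\Big). \tag{14}$$
Assumption 1 holds with $\|A\|=\delta=1$. The game is strongly monotone if $\mu>0$.

Call a state *symmetric* if all players hold the same pair $(x,\lambda)\in[0,2]\times\mathbb R_+$. The error-free algorithm preserves symmetric states. On them, with $\Pi$ denoting projection,
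$$\tilde x=\Pi_{[0,2]}\big[x-\alpha(\mu(x-1)+\lambda-1)\big],\qquad\tilde\lambda=\big(\lambda+\alpha(2\tilde x-x-1)\big)_+. \tag{15}$$
The only symmetric zero of $T$ is $(1,1)$.

**Theorem 2.** Let $\gamma\in(0,1]$ and $\kappa>\kappa^*(\gamma)$. For all sufficiently small $a>0$, all $\mu\in[0,a^2]$ and every symmetric initial state other than $(1,1)$, some stepsize sequence satisfying Assumption 2 makes the error-free Algorithm 1 fail to converge on (14).

*Proof.* The mean in (4) is now positive. By smoothing the maximizer, choose a smooth $2\pi$-periodic function $\phi$ with values in $[1,\kappa]$ such that $\phi(\theta)(\cos2\theta-s)$ has mean $c_1>0$. Write $(x_k-1,\lambda_k-1)=\varrho_k(\cos\theta_k,\sin\theta_k)$ and set $\alpha_k=a\phi(\theta_k)$.

By (15), one iteration moves the state by $O(a\varrho_k)$. For small $a$, it follows that $\varrho_k$ never vanishes and $\theta_{k+1}-\theta_k=O(a)$. Hence $\alpha_{k+1}-\alpha_k=O(a^2)$, and Assumption 2 holds.

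When $\varrho_k\le\frac12$, the projections are inactive. With $(X,Y)=(x_k-1,\lambda_k-1)$, the next deviation from $(1,1)$ is
$$\big(X-\gamma\alpha_kY,\ Y+\gamma\alpha_kX-2\gamma\alpha_k^2Y\big)+O(a^3\varrho_k).$$
Consequently,
$$\log\frac{\varrho_{k+1}}{\varrho_k}=\gamma\alpha_k^2(\cos2\theta_k-s)+O(a^3),\qquad\theta_{k+1}-\theta_k=\gamma\alpha_k+O(a^2).$$
As in the method of averaging [20], let $\Psi$ be a periodic primitive of $\phi(\theta)(\cos2\theta-s)-c_1$. Then $\log\varrho_k-a\Psi(\theta_k)$ increases by
$$\gamma a\alpha_kc_1+O(a^3)\ge\gamma c_1a^2/2$$
whenever $\varrho_k\le\frac12$. Therefore $\varrho_k>\frac12$ infinitely often.

If the iterates converged, then $u_k\to0$, and the limit would be a symmetric zero of $T$. This would force $\varrho_k\to0$, a contradiction. ∎

With $\mu=0$, a single game serves for all small $a$.

**Remark 3.** Fix any $\alpha>0$ and $\mu\in(0,1]$. For small $x\ge0$ and large $\lambda$, (15) gives $R_\alpha(x,\lambda)=(0,\lambda-\alpha x-\alpha)$. The linear part has norm $\sqrt{1+\alpha^2}>1$. So $R_\alpha$ is not nonexpansive in the Euclidean norm for any $\alpha>0$, although the game is strongly monotone. This contradicts the nonexpansiveness assertion of [1, Lemma 8].

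### B. Monotonicity is not enough

With a small constant stepsize, the iteration still converges when $\partial f$ and $\partial g$ are replaced by maximally monotone operators [6]. Its tolerance of varying stepsizes does not survive this replacement.

**Proposition 1.** Let $\gamma=1$ and $\kappa>1$. There is a problem with $T_1=0$, a unique zero, and skew linear maps in place of $\partial f$ and $\partial g$, with the following property. For all sufficiently small $a$, some error-free trajectory satisfying Assumption 2 is unbounded.

*Proof.* Take $x,\lambda\in\mathbb C\cong\mathbb R^2$ and $A=I$. Put $\vartheta=(\kappa-1)/(\kappa+1)$, and choose $\omega\in(0,1)$ with $1-\omega^2<\vartheta^2$. Let both skew maps be multiplication by $i\omega$.

In the basis $(1,i),(i,1)$, the matrix $K$ swaps the two coordinates, and $T=\operatorname{diag}(i\nu_1,-i\nu_2)$ with $\nu_1=1+\omega$ and $\nu_2=1-\omega$. Expanding (1) gives
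$$e^{\alpha T}R_\alpha=I+\alpha^2\big(\tfrac12T^2-KT\big)+O(\alpha^3).$$

Let $\phi(t)=1+\vartheta\cos2t$ and $a'=a/(1-\vartheta)$. Set $t_0=0$, $\alpha_k=a'\phi(t_k)$ and $t_{k+1}=t_k+\alpha_k$. Assumption 2 holds for small $a$. The matrix function $H(t)=\phi(t)e^{tT}(\frac12T^2-KT)e^{-tT}$ is $\pi$-periodic, with mean
$$\bar H=\frac12\begin{bmatrix}-\nu_1^2&i\vartheta\nu_2\\-i\vartheta\nu_1&-\nu_2^2\end{bmatrix}.$$
The trace of $\bar H$ is real and $\det\bar H=\nu_1\nu_2(\nu_1\nu_2-\vartheta^2)/4<0$. So $\bar H$ has one positive and one negative eigenvalue.

Let $\Psi$ be a periodic primitive of $H-\bar H$, and put $y_k=(I-a'\Psi(t_k))e^{t_kT}w_k$. Then
$$y_{k+1}=\big(I+a'\alpha_k\bar H+O(a^3)\big)y_k .$$
Let $y^\pm$ be the coordinates along the two eigenvectors. For small $a$, each iteration increases $|y_k^+|^2-|y_k^-|^2$ by at least a fixed positive multiple of $a^2|y_k|^2$. If this quantity starts positive, it grows geometrically. Since $e^{tT}$ is unitary, $w_k$ is unbounded. ∎

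## VI. An Explicit Window for Larger Stepsizes

Theorem 1 does not give a numerical value of $\eta$. For a narrower window, an elementary argument covers every stepsize $c$ satisfying the standard condition $1/c-\|A\|>1/(2\delta)$.

**Theorem 3.** Let Assumption 1 hold, with $\gamma=1$ and $e_k=0$. Suppose that $c>0$ and
$$\vartheta:=\frac17\Big(1-c\|A\|-\frac c{2\delta}\Big)>0 .$$
Then Algorithm 1 converges to a zero of $T$ for every stepsize sequence with $|\alpha_k-c|\le\vartheta c$.

*Proof.* Apply reduction (i) of Sec. IV-A with $c$ in place of $a$. Write $L=\|A\|$ and $\mu=1/(2\delta)$ for the rescaled problem, so that $L+\mu=1-7\vartheta$. Keep the notation (6), and note that $z_k=w_{k+1}$. Put
$$\mathcal V_k=|w_k|_{I-K}^2,\qquad\ell_k=h_Z(z_k),\qquad H_k=\langle n_k,z_k\rangle\ge|\ell_k| .$$

We have $(I-K)u_k=v_k-b_k+(\alpha_k-1)Ku_k$. Since $\langle Zu_k,Ku_k\rangle=0$, we also have $\langle u_k,Kz_k\rangle=-\langle Zu_k,u_k+b_k+n_k\rangle$. Cocoercivity, Young's inequality and Lemma 1 then give, for $k\ge1$,
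$$
\begin{aligned}
\mathcal V_{k+1}-\mathcal V_k&=2\alpha_k\langle(I-K)u_k,z_k\rangle-\alpha_k^2|u_k|_{I-K}^2\\
&\le-\alpha_k^2|u_k|^2\Big[1-L-\frac{2|\alpha_k-1|}{\alpha_k}-\mu\frac{(\alpha_k+|\alpha_k-1|)^2}{\alpha_k}\Big]\\
&\quad-2\alpha_kH_k-2(\alpha_k-1)(\ell_k-\ell_{k-1})+2\vartheta D_{k,k-1}.
\end{aligned} \tag{16}
$$
The two fractions are at most $7\vartheta/3$ and $1+4\vartheta$. So the bracket is at least $\vartheta(14/3-4\mu)$. Since $|\alpha_{k+1}-\alpha_k|\le2\vartheta\le\alpha_k$, the terms in $H$ and $\ell$ sum over $j<k\le\bar k$ to at most $2\vartheta H_j$.

To bound the last term, put $P_k=I-\alpha_kK$. Cocoercivity and $\alpha_{k-1}(L+\mu)\le1$ give
$$-\langle b_k-b_{k-1},u_k\rangle\le\tfrac12\mu\alpha_{k-1}|u_k-u_{k-1}|^2\le\tfrac12|u_k-u_{k-1}|_{P_{k-1}}^2 .$$
Using $v_k=P_ku_k+b_k$ and $\|P_k-P_{k-1}\|\le2\vartheta L$, we obtain
$$\frac{D_{k,k-1}}{\alpha_k}=-\langle v_k-v_{k-1},u_k\rangle\le\tfrac12|u_{k-1}|_{P_{k-1}}^2-\tfrac12|u_k|_{P_k}^2+\vartheta L|u_k|^2 .$$
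Because $2\vartheta(1+\vartheta)\le(1-\vartheta)^2$, summation over $j<k\le\bar k$ gives
$$2\vartheta\sum D_{k,k-1}\le|u_j|^2+\vartheta L\sum\alpha_k^2|u_k|^2 .$$

Now sum (16) and use $4\mu+L\le4$. For all $\bar k>j\ge0$,
$$\mathcal V_{\bar k+1}+\frac{2\vartheta}3\sum_{j<k\le\bar k}\alpha_k^2|u_k|^2\le\mathcal V_{j+1}+H_j+|u_j|^2. \tag{17}$$
Thus $w_k$ is bounded and $u_k\to0$. As in Theorem 1, every cluster point is a zero of $T$. Center (17) at one such point. Since $H_j=-\langle v_j,z_j\rangle$, the right side tends to zero along the corresponding subsequence. Hence the whole sequence converges. ∎

## VII. Conclusions

For small, rate-limited common stepsizes and constant relaxation, the primal-dual iteration tolerates persistent variation below the ratio $\kappa^*(\gamma)$ in (3), and it can fail above that ratio. The guarantee is uniform over solvable finite-dimensional problems with convex proximal terms and a cocoercive forward term. It holds even though the operators need not be nonexpansive in the Euclidean norm.

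We have not decided the boundary case $\kappa=\kappa^*$, and we have not computed the constant $\eta$ in Theorem 1. We also do not know whether the rate limit can be removed from that theorem. For $\gamma=1$, it is automatically satisfied when $\kappa\le2$.
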